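# The price of unknown principal components in partial functional linear regression with irregular errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the partial functional linear model, Cao and Sun obtained the squared rate $n^{-(2b-1)/(a+2b)}$ for the slope function and the rate $n^{-1/2}$ for the scalar coefficients. We bound the minimax rates of both components in terms of the error distribution and the number of curves available for estimating the principal components. The lower bounds hold for every error distribution. Under moment conditions on the covariates, and with the smoothness class known, upper bounds of the same form hold in two cases. In the first, the error law is unknown and either has finite Fisher information or is unimodal with a score of bounded oscillation. In the second, it is arbitrary but known, and the design is non-lattice. In both cases the two classical rates are strictly improved whenever the Fisher information is infinite, and the studentized estimator of the coefficients is asymptotically normal if the errors have a density. For densities with a power singularity at an endpoint the bounds match. Above an explicit smoothness threshold, not knowing the principal components then costs a power of $n$, even for the scalar coefficients. The estimator is not computationally efficient.

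**Keywords:** partial functional linear regression, functional principal component analysis, irregular errors, smoothed Fisher information, minimax rate

**MSC 2020:** 62R10, 62G20, 62C20

## 1 Introduction

A scalar response often depends on a curve and on a few ordinary covariates. The partial functional linear model of Shin [2] describes this situation by

$$Y=Z^{\mathrm T}\theta+\int_0^1X(t)\beta(t)\,dt+\varepsilon. \tag{1}$$

Here $Z\in\mathbb R^p$, $X$ is a centred random element of $L^2[0,1]$ with covariance operator $K$, and $\varepsilon$ is independent of $(Z,X)$ with law $F$.

Suppose that the eigenvalues of $K$ decay like $j^{-a}$ and the coefficients of $\beta$ in its eigenbasis like $j^{-b}$. Hall and Horowitz [3] found the minimax squared rate $n^{-(2b-1)/(a+2b)}$ for the slope, with a lower bound based on Gaussian errors. Kato [4] treated quantile regression, Meister [5] obtained sharp constants for Gaussian errors, and Yan and Yao [6] proved the optimality of functional principal component analysis (FPCA) for discretely observed curves. Cao and Sun [1] combined FPCA with weighted composite quantile regression (WCQR), a refinement of [7]. Their Theorem 3.1 gives the Hall–Horowitz rate for $\beta$ and $\sqrt n$-normality for $\theta$.

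The gains reported in [1] occur for skewed errors. Three of the four skewed laws considered there have infinite Fisher information, and such errors are known to change convergence rates in other problems. See [8,9] for parametric models, [10] for nonparametric regression, [11] for linear functionals of a boundary curve, and [12] for a general theory in Hellinger loss. Gupta et al. [13] introduced smoothed Fisher information into finite-sample location estimation. Recent work treats adaptation to unknown noise in linear regression [14] and in location estimation [15].

Model (1) has a further difficulty: the basis in which $\beta$ is smooth must itself be estimated. This does not affect the rates when the errors are regular, but we show that it can determine them otherwise. Under the assumptions of Section 3, we make three contributions.

(I) We construct estimators that attain the rates of [1] when the Fisher information is finite and are strictly faster when it is infinite. No eigenvalue spacing and no error moments are required. Asymptotic normality is retained when $F$ has a density.

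(II) We prove corresponding lower bounds for both components and every $F$, including laws with atoms.

(III) For power singularities, we find exactly when unknown principal components slow the minimax rates, and how many additional curves remove the loss.

Several ingredients are borrowed. Adding Gaussian noise to the responses follows [13], and selecting from a net by robust tests follows the tradition described in [12]. Estimation through independence of residuals and covariates goes back to [16], and our choice of score is related to score matching [17]. We also use partialling out [18], the small-ball method [19], the information bound of [20], and eigenvector perturbations of the kind used in [21].

Section 2 defines the estimators and Section 3 states the results. Section 4 discusses computation, Section 5 treats the error laws used in [1], and Section 6 concludes. The proofs are in the Appendix.

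## 2 Method

We observe $n$ independent copies of $(Y,Z,X)$ and $N-n\ge0$ further independent copies of $X$. The setting of [1] is $N=n$. By $N=\infty$ we mean that $K$ is known.

Write $W=(Z,X)$, $\vartheta=(\theta,\beta)$, $\|v\|_W^2=E\langle W,v\rangle^2$ and $\|u\|_K^2=\langle Ku,u\rangle$. The letter $G$ denotes an independent standard normal variable. Let $f_r$ be the density of $\varepsilon+rG$, and put

$$I(r)=\int\frac{f_r'^2}{f_r},\qquad J(r)=r^2I(r),\qquad r_x^2=x^{1-a-2b}+\frac{x^{1-2a}}{N}\quad(x>0).$$

The two terms of $r_k^2$ are the squared prediction errors caused by keeping only $k$ components and by estimating them. Call the numbers $1,2,4,\dots$ dyadic. The rates are governed by

$$m(A)=\max\{k\text{ dyadic}:\ nJ(r_k)\ge Ak\}. \tag{2}$$

The procedure has four constants $C_1,c_1,\rho,B$, with $B$ dyadic. Split the complete observations into four parts of sizes $n_0,2n_0,n_0,n_0$, where $n_0=\lfloor n/5\rfloor$. Share the additional curves equally between parts 1 and 4. Let $\hat K_l$ be the uncentred empirical covariance operator of part $l$, with $\hat K_1=\hat K_4=K$ if $N=\infty$. Let $P_{l,k}$ project onto the eigenfunctions of $\hat K_l$ with eigenvalue above $k^{-a}$. For dyadic $m\in[\log n,n/B^2]$, abbreviate

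$$r=r_m,\qquad M=Bm,\qquad \kappa=B^2m/n.$$

**Step 1 (candidates).** Consider the pairs $(d,u)$ with $d\in\mathbb R^p$, $u\in\operatorname{ran}P_{1,M}$, $\|d\|+\|u\|\le C_1$, and

$$\|u-P_{1,k}u\|^2\le C_1k^ar_k^2\quad\text{for all dyadic }k\in[\log n,M].$$

Let $\mathcal V_m$ be a minimal $r_M$-net of this set in the norm $(\|d\|^2+\langle\hat K_1u,u\rangle)^{1/2}$.

**Step 2 (truncation level).** The shift $s$ ranges over $\{\pm2^{-j}r:0\le j\le\log n\}$. When $F$ is unknown, a *score* $\psi$ is a step function into $[-1,1]$ with at most $q=\lceil\log^2n\rceil$ jumps. These are scores of WCQR type, with signed weights and free jump points. A *test* is a function $\Phi(x,t)=\psi(x)1\{t/s\ge1\}$. When $F$ is known, the only test is

$$\Phi^*(x,t)=\frac{f_r(x)-f_r(x+t)}{2\{f_r(x)+f_r(x+t)\}},$$

and the scores are the functions $\Phi^*(\cdot,s)$.

Group part 2 into pairs, each supplying $(Y,W)$ and an independent copy $W'$. Attach a variable $G$ to each pair. Put $R(v)=Y-\langle W,v\rangle+rG$ and $\Lambda(x,y)=2(x-y)-x^2-y^2$. With "ave" denoting a sample average, define

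$$\hat Q_m(v,\psi,s)=\operatorname{ave}\Lambda\big(\psi(R(v)),\psi(R(v)-s)\big).$$

Let $\hat m$ be the largest $m$ with $\max_{v\in\mathcal V_m,\psi,s}\hat Q_m\ge c_1\kappa$. If there is none, return zero. The remaining steps use $m=\hat m$.

**Step 3 (pilot and score).** For $v,v'\in\mathcal V_m$, put $t=\langle W-W',v'-v\rangle$ and

$$\hat D_m(v,v',\Phi)=\operatorname{ave}\Lambda\big(\Phi(R(v'),t),\Phi(R(v')+t,-t)\big).$$

Let $\tilde v=(\tilde\theta,\tilde\beta)$ minimize $\max_{v',\Phi}\hat D_m(v,v',\Phi)$. Let $(\tilde\psi,\tilde s)$ maximize $\hat Q_m(\tilde v,\cdot,\cdot)$, and set

$$\bar\psi(x)=\frac1r\int_0^{\tilde s}E\,\tilde\psi\big(x-u+\tfrac{\sqrt3}{2}rG\big)\,du .$$

**Step 4 (final estimators).** In part 3, let $\hat\eta_i$ be the least squares residuals of $Z_i$ on the coordinates of $P_{3,m}X_i$. Define

$$S(\tau)=\operatorname{ave}\hat\eta_i\,\bar\psi\big(Y_i-Z_i^{\mathrm T}\tau-\langle X_i,\tilde\beta\rangle+rG_i/2\big),$$

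$$\hat\theta\in\arg\min_{\|\tau-\tilde\theta\|\le\rho r}\|S(\tau)\|,\qquad \hat\beta=P_{4,m}\tilde\beta .$$

Let $\hat\Omega$ be the average outer product of the summands of $S(\hat\theta)$. Let $\hat{\mathcal J}$ have columns $\{S(\hat\theta)-S(\hat\theta+h\mathbf e_l)\}/h$, where $h=r/\sqrt m$ and the $\mathbf e_l$ are the coordinate vectors.

## 3 Assumptions and asymptotic results

Fix $a>1$, $b>(a+1)/2$ and $L\geq1$. Let $(\lambda_j,\phi_j)$ be the ordered eigenpairs of $K$.

**(C1)** $K$ is injective, $L^{-1}j^{-a}\le\lambda_j\le Lj^{-a}$, $|\langle\beta,\phi_j\rangle|\le Lj^{-b}$ and $\|\theta\|\le L$.

**(C2)** $Z=\eta+\langle g,X\rangle$, where $\|g_l\|\le L$ for $l\le p$, $E(\eta\mid X)=0$, $E(\|\eta\|^2\mid X)\le L$ and $\Sigma=E\eta\eta^{\mathrm T}\succeq L^{-1}$.

**(C3)** $E\langle W,v\rangle^8\le L\|v\|_W^8$ for all $v$.

**(C4)** Some interval of length $L$ has $F$-probability at least $1/2$.

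The upper bounds also require one of the following two conditions.

**(C5)** $F$ is unknown. Either its Fisher information is at most $L$, or, for every $r\le1$, $f_r$ is unimodal and $f_r'/f_r-z$ changes sign at most $L$ times for each real $z$.

**(C5′)** $F$ is known, and $1-|Ee^{i\langle W,v\rangle}|^2\ge L^{-1}\min(1,\|v\|_W^2)$ for all $v$.

**Remark 1.** Compared with [1], we drop the spacing condition and weaken $b>a/2+1$. We add the upper bound on $\lambda_j$, the conditional moments in (C2), the moment equivalence (C3), and (C5) or (C5′). Every law satisfies (C4) for some $L$. Gaussian designs satisfy (C3) and the inequality in (C5′) once $L\ge105$. Condition (C5) covers all log-concave laws and allows discrete $Z$.

**Theorem 3.1.** *Assume (C1)–(C4) and either (C5) or (C5′). The constants of the procedure can be chosen, depending only on $a,b,p,L$, so that with $m=m(B^2)$, uniformly over these models and over $N\in[n,\infty]$,*

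(i) $\|\hat\beta-\beta\|^2=O_p\big(m^{1-2b}+m^{1-a}/N\big)$,

(ii) $\|\hat\theta-\theta\|^2=O_p\big(m^{-a-2b}+m^{-2a}/N\big)$.

(iii) *If, moreover, $F$ is fixed and has a density, then $\sqrt{n_0}\,\hat\Omega^{-1/2}\hat{\mathcal J}(\hat\theta-\theta)$ converges in law to the standard normal distribution on $\mathbb R^p$.*

**Theorem 3.2.** *Let $L\ge L_0(a,p)$. There are $A_0,c>0$, depending only on $a,b$, such that the following holds for all large $n$, all $N\in[n,\infty]$ and every $F$ satisfying (C4). With $m=m(A_0)$,*

$$\inf_{\check\beta}\sup P\big\{\|\check\beta-\beta\|^2\ge c(m^{1-2b}+m^{1-a}/N)\big\}\ge\tfrac1{20},$$

$$\inf_{\check\theta}\sup P\big\{\|\check\theta-\theta\|^2\ge c(m^{-a-2b}+m^{-2a}/N)\big\}\ge\tfrac1{20}.$$

*The estimators may use $F$. The suprema run over models with error law $F$ and Gaussian design that satisfy (C1)–(C3) and $\lambda_j-\lambda_{j+1}\ge L^{-1}j^{-a-1}$.*

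**Remark 2.** The rates in the two theorems differ only through $A$, that is, through a constant multiplying $n$ in (2). They have the same order whenever $J(r)\le CJ(r')$ for $r\le r'\le1$. Indeed, if $k$ satisfies the inequality in (2) with $A_0$, then $k/2^j$ satisfies it with $B^2$ once $2^j\ge CB^2/A_0$. Without such a condition we do not claim that $m(A_0)\asymp m(B^2)$.

**Corollary 3.3.** *Fix $F$, and let the assumptions of Theorem 3.1 hold with $L\ge L_0$.*

(i) *If $F$ has finite Fisher information, the minimax squared rates for $\beta$ and $\theta$ are $n^{-(2b-1)/(a+2b)}$ and $n^{-1}$, for every $N$. If the information is infinite, then*

$$\|\hat\beta-\beta\|^2=o_p(n^{-(2b-1)/(a+2b)}),\qquad \sqrt n(\hat\theta-\theta)=o_p(1).$$

(ii) *If $J(r)\asymp r^\alpha$ as $r\to0$, with $0<\alpha<2$, the minimax squared rates are $m^{a}(m/n)^{2/\alpha}$ for $\beta$ and $m^{-1}(m/n)^{2/\alpha}$ for $\theta$, where*

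$$m=\max(m_1,m_2),\qquad m_1=n^{\frac{2}{2+\alpha(a+2b-1)}},\qquad m_2=(n^2N^{-\alpha})^{\frac1{2+\alpha(2a-1)}}.$$

*These have the order of the rates for known $K$ if and only if $N\gtrsim m_1^{2b-a}$. For $N=n$, both are polynomially slower than for known $K$ exactly when*

$$b>\frac12+\frac{a(2+\alpha)}{2(2-\alpha)},$$

*and in that range they no longer depend on $b$.*

## 4 Computational issues

Under (C5), the truncation level, the added noise and the score are all selected from the data. The class constants $a,b,L$ are treated as known; the truncation level in Theorem 3.1 of [1] likewise uses $a+2b$. Steps 2 and 3 search a net whose size is exponential in $m$. The procedure therefore establishes what is statistically attainable, and we do not propose it as a practical algorithm.

## 5 Application to standard error laws

**Proposition 5.1.** *Let the error density $f$ vanish on $(-\infty,0]$ and be positive and $C^1$ on $(0,\infty)$. Suppose that $f(x)\asymp x^{\alpha-1}$ and $|f'(x)|\le Cx^{\alpha-2}$ on $(0,1]$, and that $\int_1^\infty f'^2/f<\infty$. Then, as $r\to0$, $J(r)\asymp r^\alpha$ if $0<\alpha<2$, and $J(r)\asymp r^2\log(1/r)$ if $\alpha=2$. Moreover, every gamma, Weibull and $F$ distribution satisfies (C5) for some $L$.*

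Gamma and Weibull errors of shape $\alpha<2$ thus fall under Corollary 3.3(ii). For $N=n$, the other laws simulated in [1] have the following minimax rates.

| Error law | $\Vert\hat\theta-\theta\Vert$ | $\Vert\hat\beta-\beta\Vert^2$ |
|---|---|---|
| Normal, $t(3)$, lognormal | $n^{-1/2}$ | $n^{-(2b-1)/(a+2b)}$ |
| $F(4,6)$ | $(n\log n)^{-1/2}$ | $(n\log n)^{-(2b-1)/(a+2b)}$ |
| Exponential, $2b\le3a+1$ | $n^{-(a+2b)/(a+2b+1)}$ | $n^{-2(2b-1)/(a+2b+1)}$ |
| Exponential, $2b>3a+1$ | $n^{-(4a+1)/(4a+2)}$ | $n^{-3a/(2a+1)}$ |

The exponent for $\theta$ in the third row parallels that of [11] for boundary functionals. The fourth row is caused by the unknown eigenfunctions. For the decay $a=2$ used in [1], the rate for $\theta$ stays at $n^{-9/10}$ for all $b\ge7/2$. With known $K$, its exponent would approach $-1$ as $b$ grows.

## 6 Conclusion

Under our assumptions, the rates of Cao and Sun are optimal at a given error law exactly when its Fisher information is finite. Otherwise both can be improved, and estimation of the principal components can become the limiting factor. We have not addressed sharp constants, adaptation to $a$ and $b$, or efficient computation. In particular, for regular errors we do not claim a smaller asymptotic variance than that of WCQR.

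## Appendix

Throughout, $n$ is large. Unless indicated otherwise, $c$ and $C$ depend only on $a,b,p,L$, and not on $B$ or $\rho$. We write $\varepsilon^r=\varepsilon+rG$, and $\varphi_r$ for the $N(0,r^2)$ density. Since $2b>a+1$,

$$t^{1-a-2b}\le r_{tx}^2/r_x^2\le t^{1-2a}\qquad(t\ge1). \tag{A.1}$$

By (C2), $\|(d,u)\|_W^2=d^{\mathrm T}\Sigma d+\|u+d^{\mathrm T}g\|_K^2\asymp\|d\|^2+\|u\|_K^2$.

### A Three lemmas

Put $\zeta_r=-rf_r'/f_r$, $\chi_r=r^2f_r''/f_r$ and

$$T(t)=\int\frac{\{f_r(x)-f_r(x+t)\}^2}{f_r(x)+f_r(x+t)}\,dx .$$

**Lemma A.1.**

(i) *$I$ is nonincreasing and $J\le1$. Under (C4), $I(r)\ge(\sup f_r)^2\ge c$ for $r\le1$. Hence $c(n/A)^{1/(a+2b)}\le m(A)\le n/A$.*

(ii) *For $0\le s\le r$, $E(\zeta_r^2+\chi_r^2)(\varepsilon^s)\le CJ(r/2)$. Also $E\zeta_r^4(\varepsilon^r)\le CJ(r/2)$. These constants are absolute.*

(iii) *$T(t)\le t^2I(r)/2$. If $\psi$ is bounded, $\mu(t)=E\psi(\varepsilon^r+t)$ and $E\psi^2(\varepsilon^r)+J(r/2)\le\kappa'$, then for $j=1,2$,*

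$$E\psi^2(\varepsilon^r+t)\le C\kappa'(1+t^2/r^2),\qquad|\mu^{(j)}(t)|\le C\kappa'r^{-j}(1+|t|/r).$$

*Proof.* Differentiating the Gaussian kernel gives $\zeta_r(\varepsilon^r)=E(G\mid\varepsilon^r)$ and $\chi_r(\varepsilon^r)=E(G^2-1\mid\varepsilon^r)$.

(i) The first identity gives $J\le1$, and convolution decreases Fisher information. Further, $\sup f_r\le\int|f_r'|\le I(r)^{1/2}$, and (C4) bounds $\sup f_r$ below. The bounds on $m(A)$ follow from $cr^2\le J(r)\le1$.

(ii) Write $f_r=f_{r/2}*\varphi_h$ with $h=\sqrt3r/2$. Put $\omega=f_{r/2}'^2/f_{r/2}$ and $\nu(x)=(1+r^2x^2/h^4)\varphi_h(x)$. Cauchy–Schwarz, applied to $f_r'=f_{r/2}'*\varphi_h$ and $f_r''=f_{r/2}'*\varphi_h'$, gives

$$(\zeta_r^2+\chi_r^2)f_r\le r^2\,\omega*\nu .$$

If $s\ge r/2$, then $f_s\le2f_r$, and integration proves the first claim.

If $s<r/2$, partition $\mathbb R$ into cells $\mathcal C$ of length $r$. For $x\in\mathcal C$ and all $y$ we have $P(y+sG\in\mathcal C)\le Cr\varphi_r(x-y)$. Hence $P(\varepsilon^s\in\mathcal C)\le Cr\inf_{\mathcal C}f_r$, and the expectation is at most

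$$Cr^3\sum_{\mathcal C}\sup_{\mathcal C}\,\omega*\nu\le Cr^2\int\omega\le CJ(r/2).$$

Finally, $\zeta_r^2\le1+\chi_r$ implies $\zeta_r^4\le2\zeta_r^2+4\chi_r^2$.

(iii) The quantity $\mathsf h(t)=\|\sqrt{f_r}-\sqrt{f_r(\cdot+t)}\|_2$ satisfies

$$\mathsf h(t)\le|t|I(r)^{1/2}/2,\qquad \mathsf h^2\le T\le2\mathsf h^2. \tag{A.2}$$

This bounds $T$ and, by the triangle inequality, $E\psi^2(\varepsilon^r+t)$ for $|\psi|\le1$, which is the only case used below. Then apply Cauchy–Schwarz and (ii) to $r\mu'(t)=E\psi(\varepsilon^r+t)\zeta_r(\varepsilon^r)$ and $r^2\mu''(t)=E\psi(\varepsilon^r+t)\chi_r(\varepsilon^r)$. For general bounded $\psi$, the same argument gives constants depending on $\sup|\psi|$. ∎

Define

$$\Pi(\psi,t)=2\int\psi\,\{f_r-f_r(\cdot+t)\}-2\int\psi^2\{f_r+f_r(\cdot+t)\}.$$

Pointwise maximization gives

$$\Pi(\psi,t)\le\Pi(\Phi^*(\cdot,t),t)=T(t)/2. \tag{A.3}$$

Call $m$ *$D$-regular* if $J(r)\ge\kappa/D$ and $J(r/2)\le D\kappa$.

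**Lemma A.2.** *Let $m$ be $D$-regular and let $\delta=2^{-j}\le\delta_0(D)$. There are $s\in\{\pm\delta r\}$ and $\psi:\mathbb R\to[0,1]$ with $\Pi(\psi,s)\ge c(D,\delta)\kappa$. Under (C5), $\psi$ can be taken to be a step function with at most $q$ jumps such that $\Pi(\psi,t)\ge\Pi(\psi,s)$ whenever $t/s\ge1$.*

*Proof.* Constants may depend on $D$. After reflecting $\varepsilon$ if necessary, assume $E(\zeta_r)_+^2(\varepsilon^r)\ge J(r)/2$. Let $\psi_0(x)$ be the largest $2^{-l}$, $0\le l\le\log_2n$, that is smaller than $\zeta_r(x)$, or zero if there is none. Then $E\psi_0^2(\varepsilon^r)\le J(r)\le C\kappa$. For a large constant $H$, Lemma A.1(ii) gives

$$E(\psi_0\zeta_r)(\varepsilon^r)\ge\frac1{2H}\Big\{\frac{J(r)}2-\frac{C\kappa}{H^2}-\frac4{n^2}\Big\}\ge c\kappa .$$

Thus $\mu(t)=E\psi_0(\varepsilon^r+t)$ has $\mu'(0)\ge c\kappa/r$. By Lemma A.1(iii), $\mu(0)-\mu(-\delta r)\ge c\delta\kappa$ for small $\delta$. Hence $\Pi(z\psi_0,\delta r)\ge(cz\delta-Cz^2)\kappa$ for $z>0$. Take $\psi=z\psi_0$, with $z$ a small multiple of $\delta$.

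Under the second alternative of (C5), $\psi_0$ agrees almost everywhere with a step function having $O(\log n)$ jumps. It is supported to the right of the mode, so $\Pi(\psi,t)$ is nondecreasing in $t\ge0$.

Under the first alternative, $\kappa\asymp r^2$. Use instead $\psi_0=r1_{(x_0,\infty)}$, where $f_r(x_0)\ge c$. Then $E\psi_0^2\le r^2$ and $E\psi_0\zeta_r=r^2f_r(x_0)$, so the same argument applies. Monotonicity holds because $\int_{x_0}^\infty f_r(x+t)dx$ decreases in $t$. ∎

**Lemma A.3.** *Let $\hat K$ be computed from $N'\ge n_0$ curves, with projections $P_k$ as in Section 2. There is $c_0>0$ such that, with probability tending to one, $\operatorname{tr}\hat K\le C$ and, for all dyadic $k\in[\log n,c_0n]$,*

$$K\preceq2(\hat K+k^{-a}),\qquad\operatorname{rank}P_k\le Ck,\qquad\|\beta-P_k\beta\|^2\le C\big(k^{1-2b}+k^{1-a}/N'\big).$$

*The same holds for $\hat K=K$ and $N'=\infty$.*

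*Proof.* The case $\hat K=K$ follows from (C1). For $\lambda=k^{-a}$, put $X^\lambda=(K+\lambda)^{-1/2}X$. By (C1), (C3) and Minkowski's inequality, $E\|X^\lambda\|^8\le Ck^4$ and $E\|X\|^8\le C$. The trace bound follows from Chebyshev's inequality.

First take $k=c_0n$, and consider all $u$ with $\|u\|_K=1$ and $\lambda\|u\|^2\le1$. For a large constant $H$, $E\min(\langle X,u\rangle^2,H)\ge3/4$. By symmetrization and contraction, the expected supremum of the deviations of the corresponding averages is at most $C\sqrt{k/N'}$. This is at most $1/8$ for small $c_0$. The bounded differences inequality then gives $\langle\hat Ku,u\rangle\ge1/2$ for all these $u$, with probability at least $1-e^{-cn}$. This proves the first assertion for all $k\le c_0n$.

It follows that $(\hat K+\lambda)^{-1}\preceq3(K+\lambda)^{-1}$, and so

$$\operatorname{rank}P_k\le2\operatorname{tr}\hat K(\hat K+\lambda)^{-1}\le6\operatorname{ave}\|X_i^\lambda\|^2\le Ck.$$

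For each $k$, the last inequality fails with probability $O(1/n)$.

Next fix $u$ with $\|u\|_K=1$, and let $y_i$ be $X_i^\lambda\langle X_i,u\rangle$ minus its mean. Then $E\|y_i\|^4\le Ck^2$, and the covariance of $y_i$ has norm at most $C$ and trace at most $Ck$. Separating diagonal and off-diagonal terms shows that $\|\sum y_i\|^2$ has mean at most $CN'k$ and variance at most $CN'^2k$. Therefore, for $z\ge1$,

$$P\big\{\|(K+\lambda)^{-1/2}(\hat K-K)u\|^2>Czk/N'\big\}\le C/(z^2k). \tag{A.4}$$

Let $\beta_1$ be the projection of $\beta$ on the $\phi_j$ with $\lambda_j\ge4\lambda$, so that $\|\beta-\beta_1\|^2\le Ck^{1-2b}$. Put $Q=1-P_k$ and $u_l=\lambda^lK^{-l-1}\beta_1$. Since $2b>a+1$, $\|u_l\|_K\le C4^{-l}$. Iterating $Qu=Q(K-\hat K)K^{-1}u+\hat KQK^{-1}u$ yields

$$Q\beta_1=\sum_{l\ge0}(\hat KQ/\lambda)^l\,Q(K-\hat K)u_l .$$

Here $\|\hat KQ\|\le\lambda$ and $\|Qx\|^2\le6\lambda\|(K+\lambda)^{-1/2}x\|^2$. Apply (A.4) to $u_l/\|u_l\|_K$ with $z=4^l$. This gives $\|Q\beta_1\|^2\le C\lambda k/N'$. The failure probabilities, summed over $l$ and dyadic $k\ge\log n$, are $O(1/\log n)$. ∎

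### B Proof of Theorem 3.1

The constants are chosen in the order $C_1,c_1,\rho,\delta,B$, where $\delta$ is the tolerance in Step 3 below. We use the events of Lemma A.3 for parts 1, 3 and 4.

Put $m_*=m(B^2)$. For dyadic $m\ge m_*$ we have $J(r_{4m})<4\kappa$ and $cr\le r_{4m}\le r/2$. Since $I$ is nonincreasing,

$$J(r/2)\le D_0\kappa\qquad(m\ge m_*), \tag{B.1}$$

with $D_0=D_0(a,b)\ge1$. In particular, $m_*$ is $D_0$-regular.

**Step 1: the net.** For large $C_1$, the set defining $\mathcal V_m$ contains $(\theta,P_{1,M}\beta)$. Lemma A.3 gives $\|\beta-P_{1,M}\beta\|_K\le Cr_M$, and $\|u\|_K^2\le4\langle\hat K_1u,u\rangle$ on the range of $P_{1,M}$. Thus some $v^*\in\mathcal V_m$ satisfies

$$\|v^*-\vartheta\|_W^2\le Cr_M^2\le Cr^2/B.$$

Let $k_1$ be the least dyadic number not below $\log n$. The component $(d,P_{1,k_1}u)$ can be covered to precision $r_M/4$ with entropy $O(\log^2n)$. For dyadic $k\in[k_1,M)$, the component $(P_{1,2k}-P_{1,k})u$ has dimension at most $Ck$ and radius at most $Cr_k$. By (A.1), covering it to precision $r_Mk/(4M)$ costs entropy at most $Ck\log(2M/k)$. Summing gives $\log|\mathcal V_m|\le CM$ for $m\ge m_*$.

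**Step 2: a uniform inequality.** Each statistic $\hat Q_m$ or $\hat D_m$ is an average of $\Lambda(x,y)$ with $|x|,|y|\le1$. Put $\upsilon=x^2+y^2$, so that $\Lambda^2\le18\upsilon$. Let $P_w$ and $E_w$ refer to the model with $\vartheta$ replaced by $w$. We claim that, with probability tending to one, for all $m\ge m_*$, all these statistics and all $w$,

$$2E_w(x-y)-2E_w\upsilon-\mathsf e_w\le\operatorname{ave}\Lambda\le2E_w(x-y)-\tfrac12E_w\upsilon+\mathsf e_w, \tag{B.2}$$

where $\mathsf e_w=C\kappa(\|w-\vartheta\|_W^2/r^2+1/B)$.

Condition on part 1. There are at most $e^{CM}$ choices of $(v,v',s)$. For each choice, the two arguments of $\psi$ have continuous laws. Partition the line into $n$ intervals of probability at most $2/n$ under both laws. A step score is constant on all but $q$ of these intervals. Set it to zero on the exceptional intervals and round its other values to multiples of $1/n$.

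This leaves $n^{Cq}=e^{o(M)}$ possible rounded scores and exceptional sets. Apply Bernstein's inequality to the rounded statistics and to the indicators of the exceptional sets. With probability at least $1-e^{-M}$, uniformly over the statistics,

$$|\operatorname{ave}\Lambda-E_\vartheta\Lambda|\le C\sqrt{E_\vartheta\upsilon\,M/n}+CM/n .$$

For known $F$, no rounding is needed.

By Lemma A.1(iii), $\mathsf T=\int(dP_\vartheta-dP_w)^2/(dP_\vartheta+dP_w)$ is at most $I(r)\|w-\vartheta\|_W^2/2$, where the laws are those of $(Y+rG,W,W')$. Cauchy–Schwarz gives

$$|E_\vartheta h-E_wh|^2\le\mathsf T(E_\vartheta h^2+E_wh^2).$$

Taking $h=\upsilon$ yields $E_\vartheta\upsilon\le3E_w\upsilon+2\mathsf T$. Taking $h=\Lambda$ then yields

$$|\operatorname{ave}\Lambda-E_w\Lambda|\le\tfrac12E_w\upsilon+C(\mathsf T+M/n).$$

Together with (B.1) and $M/n=\kappa/B$, this proves (B.2).

**Step 3: level, pilot and score.** At $m_*$, apply (B.2) with $w=v=v^*$. Lemma A.2 and (A.3) give $\max\hat Q_{m_*}\ge(2c_1-C/B)\kappa$, for a constant $c_1>0$ that we now fix. Hence $\hat m\ge m_*$ for large $B$.

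For every statistic $\hat Q_m$, conditioning on $W$ gives $|E_w(x-y)|^2\le T(s)E_w\upsilon$. Thus (B.2) with $w=\vartheta$ implies

$$\hat Q_m\le2T(s)+C\kappa/B\le J(r)+C\kappa/B.$$

It follows that $\hat m$ is $D_1$-regular, with $D_1=\max(D_0,2/c_1)$. From now on, $m=\hat m$.

We have $R(v')=R(v)-\langle W,v'-v\rangle$ and $R(v')+t=R(v)-\langle W',v'-v\rangle$. Under $P_{v^*}$, the residual $R(v^*)$ is independent of $(W,W')$. Exchanging $W$ and $W'$ shows that $E_{v^*}(x-y)=0$ for every statistic $\hat D_m(v^*,v',\Phi)$. All of them are therefore at most $C\kappa/B$.

Suppose now that $\|v-v^*\|_W\ge\delta r$, and take $v'=w=v^*$. The variable $t$ is symmetric and independent of $R(v^*)$, so (B.2) gives

$$\hat D_m(v,v^*,\Phi)\ge E\,\Pi(\Phi(\cdot,t),t)-C\kappa/B .$$

Take $(\psi,s)$ from Lemma A.2. Under (C5), the Paley–Zygmund inequality and (C3) give $P(t/s\ge1)\ge c$. The test $\psi(x)1\{t/s\ge1\}$ therefore makes the expectation at least $c(\delta)\kappa$.

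Under (C5′), for every real $\omega$,

$$E(1-\cos\omega t)\ge L^{-1}\min(1,\omega^2s^2)\ge(1-\cos\omega s)/(2L).$$

Plancherel's identity for $\sqrt{f_r}$ gives $E\mathsf h^2(t)\ge\mathsf h^2(s)/(2L)$. By (A.2) and (A.3), the expectation for $\Phi^*$ is again at least $c(\delta)\kappa$.

In both cases, $v$ cannot be the minimizer when $B$ is large. Hence $\|\tilde v-\vartheta\|_W\le2\delta r$. Choosing $\delta$ small relative to $\rho$ gives

$$\|\tilde\theta-\theta\|+\|\tilde\beta-\beta\|_K\le\rho r/2. \tag{B.3}$$

Finally, apply both sides of (B.2) to $\hat Q_m$ with $w=v=\tilde v$. Use Lemma A.2 at a fixed shift depending only on $D_1$. For small $\delta$ and large $B$, the selected pair satisfies $2E_w(x-y)-\frac12E_w\upsilon\ge c\kappa$, with $c$ independent of $\delta$. This forces $E_w\upsilon\le16T(\tilde s)$. With $\mu(t)=E\tilde\psi(\varepsilon^r+t)$, we obtain

$$\mu(0)-\mu(-\tilde s)\ge c\kappa,\qquad E\tilde\psi^2(\varepsilon^r)\le C\kappa. \tag{B.4}$$

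For the rest of the proof, condition on parts 1 and 2 and assume these conclusions.

**Step 4: the slope.** We have

$$\|\hat\beta-\beta\|^2\le m^a\langle\hat K_4(\tilde\beta-\beta),\tilde\beta-\beta\rangle+\|\beta-P_{4,m}\beta\|^2 .$$

The first term has expectation at most $m^ar^2$, and the second is at most $Cm^ar^2$ by Lemma A.3. Since $x^ar_x^2$ decreases and $m\ge m_*$, part (i) follows.

**Step 5: linearization.** Put $\bar\varepsilon_i=\varepsilon_i+rG_i/2$ and

$$\bar\mu(t)=E\bar\psi(\bar\varepsilon_i+t)=r^{-1}\int_0^{\tilde s}\mu(t-u)\,du.$$

By (B.4), $\bar\mu'(0)\ge c\kappa/r$. Lemma A.1(iii) gives

$$|\bar\mu^{(j)}(t)|\le\frac{C\kappa}{r^j}\Big(1+\frac{|t|}r\Big)\ \ (j=1,2),\qquad E\bar\psi^{(j)}(\bar\varepsilon_i+t)^2\le\frac{C\kappa}{r^{2j}}\Big(1+\frac{t^2}{r^2}\Big)\ \ (j=0,1,2). \tag{B.5}$$

For the second group of bounds, let the first derivative act on the integral in $u$ and the second on the Gaussian kernel, and use Cauchy–Schwarz.

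Put $t_i=\langle X_i,\beta-\tilde\beta\rangle$ and $U_i=1+\|Z_i\|+|t_i|/r$, so that $EU_i^8\le C$. By (C2),

$$\mathcal J:=E\,\eta_iZ_i^{\mathrm T}\bar\mu'(t_i)=E\,\eta_i\eta_i^{\mathrm T}\bar\mu'(t_i).$$

By (B.3) and (B.5), $\|\mathcal J-\bar\mu'(0)\Sigma\|\le C\rho\kappa/r$. Hence $\mathcal J\succeq c\kappa/r$ for small $\rho$.

Let $H$ be the hat matrix of the regression defining $\hat\eta_i$. It depends only on the curves and has rank at most $Cm$. We have

$$\hat\eta_i=\eta_i-(H\eta)_i+z_i,\qquad z_i=\langle g-P_{3,m}g,X_i\rangle,$$

with $\|z_i\|\le C\|X_i\|$ and $\operatorname{ave}\|z_i\|^2\le Cm^{-a}$. In $\sum_{i,j}H_{ij}\eta_i^{\mathrm T}\eta_j$, the diagonal part is at most $(Cm\sum\|\eta_i\|^4)^{1/2}$. Given the curves, the remainder has mean zero and variance at most $Cm$. Therefore, with probability tending to one,

$$\operatorname{ave}\|\hat\eta_i-\eta_i\|^2\le C(\sqrt{m/n}+m^{-a}). \tag{B.6}$$

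Given the curves and $\eta_i$, the second moment of $\hat\eta_i$ is at most $C(1+\|\eta_i\|^2+\|X_i\|^2)$. Hölder's inequality then gives $E\|\hat\eta_i\|^2U_i^6\le C$.

We claim that, with probability tending to one, uniformly over $\|d\|\le2\rho r$,

$$\|S(\theta-d)-S(\theta)-\mathcal Jd\|\le\frac{C\kappa}r\Big\{\frac{\|d\|}r+\Big(\frac mn\Big)^{1/4}+o(1)\Big\}\max\Big(\|d\|,\frac r{\sqrt m}\Big). \tag{B.7}$$

Given the covariates, the mean of $S(\theta-d)-S(\theta)$ is $\operatorname{ave}\hat\eta_iZ_i^{\mathrm T}\bar\mu'(t_i)d$, up to a Taylor remainder of norm at most $C\kappa r^{-2}\|d\|^2\operatorname{ave}\|\hat\eta_i\|U_i^3$. By Cauchy–Schwarz, (B.6) and the law of large numbers, this mean obeys the bound in (B.7).

For the centred part, let $\mathcal L_i=\sup_{|t|\le rU_i}|\bar\psi'(\bar\varepsilon_i+t)|$. The one-dimensional Sobolev inequality gives

$$\mathcal L_i^2\le C\int_{|t|\le rU_i}(r^{-1}\bar\psi'^2+r\bar\psi''^2)(\bar\varepsilon_i+t)\,dt .$$

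Thus $E(\mathcal L_i^2\mid W_i)\le C\kappa r^{-2}U_i^3$. The $i$th summand is a Lipschitz function of $Z_i^{\mathrm T}d$, with constant $\|\hat\eta_i\|\mathcal L_i$, and it vanishes at $d=0$. Apply symmetrization and the contraction principle [23, Theorem 4.12] to each coordinate. The expected supremum of the centred part over $\|d\|\le z\le r$ is at most

$$Czn^{-1/2}\big(E\|\hat\eta_i\|^2\|Z_i\|^2\mathcal L_i^2\big)^{1/2}\le\frac{Cz\kappa}{r\sqrt m}.$$

Markov's inequality at the $O(\log m)$ radii $z=2^jr/\sqrt m$ completes the proof of (B.7).

**Step 6: the rate for $\theta$.** Write

$$\psi_i=\bar\psi(\bar\varepsilon_i+t_i)=\psi_i^\circ+\bar\mu(0)+b_i,\qquad b_i=\bar\mu(t_i)-\bar\mu(0).$$

Given the covariates, the $\psi_i^\circ$ are independent and centred, with variances at most $C\kappa U_i^2$. Also $|\bar\mu(0)|\le C\sqrt\kappa$ and $|b_i|\le C\kappa U_i^2$.

The mean curve satisfies $\|(K+m^{-a})^{-1/2}\bar X\|^2=O_p(m/n)$. By Lemma A.3, this implies $\|H\mathbf 1\|^2=O_p(m)$ and $\|\operatorname{ave}z_i\|^2=O_p(m^{1-a}/n)$. Cauchy–Schwarz gives

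$$\operatorname{ave}\|z_i\|^2U_i^2=o_p(1),\qquad \sum_iH_{ii}U_i^2=O_p(\sqrt{mn}),\qquad \operatorname{ave}z_ib_i=O_p(\kappa m^{-a/2}).$$

Treating the three terms of $\psi_i$ separately, and using $a>1$, we get

$$\operatorname{ave}z_i\psi_i=o_p(\sqrt{\kappa/n}),\qquad\|H\psi\|^2=O_p(\kappa\sqrt{mn}).$$

Given the curves and the $\bar\varepsilon_i$, the vector $H\psi$ is fixed and the $\eta_i$ are independent and centred. Consequently,

$$S(\theta)=\operatorname{ave}\eta_i\psi_i+\sqrt{\kappa/n}\,\{O_p((m/n)^{1/4})+o_p(1)\}. \tag{B.8}$$

The vectors $\eta_i\psi_i$ are i.i.d. and centred, with covariance $\Omega\preceq C\kappa$. Hence $S(\theta)=O_p(\kappa/\sqrt m)$.

By (B.3), $\|S(\hat\theta)\|\le\|S(\theta)\|$. Since $m/n\le B^{-2}$, the remainder in (B.7) is at most $\|\mathcal Jd\|/2$ for $\|d\|\ge r/\sqrt m$, provided $\rho$ is small and $B$ is large. Thus $\hat\theta-\theta=O_p(r/\sqrt m)$. As $m\ge m_*$, part (ii) follows.

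**Step 7: asymptotic normality.** Suppose that $F$ has a density $f$. For every smooth, compactly supported $f^0$,

$$E|\zeta_r(\varepsilon^r)|=r\|f_r'\|_1\le r\|(f^0)'\|_1+\|f-f^0\|_1 .$$

The left side therefore tends to zero with $r$. Since $E\zeta_r^4(\varepsilon^r)\le3$, also $J(r)\to0$. Regularity of $\hat m$ now gives $m/n\to0$.

With probability tending to one, the point $\theta+\mathcal J^{-1}S(\theta)$ lies in the search ball. By (B.7), the value of $S$ there is $o_p(\sqrt{\kappa/n})$. The same then holds for $S(\hat\theta)$, and (B.7) and (B.8) yield

$$\mathcal J(\hat\theta-\theta)=\operatorname{ave}\eta_i\psi_i+o_p(\sqrt{\kappa/n}).$$

Cauchy–Schwarz gives $E\bar\psi^2(\bar\varepsilon_i+t)\ge\bar\mu'(t)^2/I(r/2)$. Hence, for unit vectors $e$,

$$e^{\mathrm T}\Omega e\ge\frac{(e^{\mathrm T}\mathcal Je)^2}{L\,I(r/2)}\ge c\kappa .$$

Since $|\psi_i|\le1$, we have $E\|\eta_i\psi_i\|^4\le C\kappa$. As $n\kappa\to\infty$, Lyapunov's theorem applies, and $\operatorname{ave}\eta_i\eta_i^{\mathrm T}\psi_i^2=\Omega+o_p(\kappa)$.

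The mean squared distance between the summands of $S(\hat\theta)$ and the vectors $\eta_i\psi_i$ is at most

$$2\|\hat\theta-\theta\|^2\operatorname{ave}\|\hat\eta_i\|^2\|Z_i\|^2\mathcal L_i^2+2\operatorname{ave}\|\hat\eta_i-\eta_i\|^2\psi_i^2 .$$

The first term is $O_p(\kappa/m)$. The second has conditional mean at most $C\kappa\operatorname{ave}\|\hat\eta_i-\eta_i\|^2U_i^2$, which is $o_p(\kappa)$ by (B.6) and Cauchy–Schwarz. Thus $\hat\Omega=\Omega+o_p(\kappa)$. Finally, (B.7) gives $\hat{\mathcal J}=\mathcal J+o_p(\kappa/r)$, and part (iii) follows. ∎

### C Proof of Theorem 3.2

In this section, constants depend only on $a,b$. Let $A$ be small and put $m=2m(A)$. Doubling $m(A)$ changes the claimed rates only by constants.

Let $k(\cdot)$ be the inverse of $x\mapsto r_x$. By (A.1) and $2a-1>1$,

$$\int_t^\infty k(u)\frac{du}u\le Ck(t),\qquad\frac1t\int_0^t\sqrt{k(u)}\,du\le C\sqrt{k(t)}. \tag{C.1}$$

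**Step 1: an auxiliary experiment.** Let $\xi,G_2,G_3,\dots$ be independent standard normal vectors in $\mathbb R^N$, and put $h=\xi/(4\sqrt N)$. If $N=\infty$, use vectors in $\mathbb R^n$ and read $N^{-1/2}$ as zero. Let $\sigma_k$, $k>m$, be independent random signs.

Put $V_k=G_k+\sigma_kh$ for even $k>m$, and $V_k=G_k$ otherwise. For $k>m$, define

$$w_k=k^{-a/2-b}\quad(k\text{ odd}),\qquad w_k=\frac{k^{-a}}{4\sqrt N(1-k^{-a})}\quad(k\text{ even}).$$

We observe $\xi$, $V=(V_k)$ and

$$Y_i^\circ=\sum_{k>m}w_k\sigma_kV_{ik}+\varepsilon_i,\qquad i\le n.$$

For each $x\ge m$, all indices of at least one parity in $(x,2x]$ satisfy $w_k^2\ge cr_x^2/x$. Choose such a parity and call these indices *dominant*.

Put $\varrho^2=\sum_{k>m}w_k^2\asymp r_m^2$ and $R=2\varrho$. The maximality in (2), together with (A.1) and the monotonicity of $I$, gives

$$nJ(u)\le CAk(u)\qquad(0<u\le R). \tag{C.2}$$

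Fix $\xi$ with $\|h\|\le1/2$; such $\xi$ have probability at least $3/4$. Let $\mathcal H=(m,2m]$, and write $\mathcal I$ for mutual information at this $\xi$. We shall prove that

$$\mathcal I(\sigma_{\mathcal H};V,Y^\circ)\le m/8. \tag{C.3}$$

We may assume that $F$ has a density $f$. Indeed, $F*N(0,\epsilon^2)$ also satisfies (C.2), and mutual information is lower semicontinuous as $\epsilon\to0$.

Each even index contributes at most $\|h\|^2/2$ to $\mathcal I(\sigma_{\mathcal H};V)$, which is therefore at most $m/16$. It remains to bound $\mathcal I(\sigma_{\mathcal H};Y^\circ\mid V)$ by $m/16$.

**Step 2: the remaining signs smooth the errors.** Draw $\sigma'$ from the conditional law of $\sigma$ given $V$, conditionally independently of everything else. Put

$$\mathcal D=\{k>2m:\sigma_k\ne\sigma_k'\},\qquad\Delta=2\sum_{k\in\mathcal D}w_k\sigma_kV_k,\qquad\Upsilon^2=4\sum_{k\in\mathcal D}w_k^2\le R^2.$$

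The conditional density of $Y^\circ$ given $(V,\sigma_{\mathcal H})$, evaluated at the observation, is

$$\mathsf p=E\Big\{\prod_{i\le n}f(\varepsilon_i+\Delta_i)\,\Big|\,\sigma,V,\varepsilon\Big\}.$$

The triples $(\sigma_k,\sigma_k',V_k)$ are independent over $k$. Write $h_k=h$ for even $k$ and $h_k=0$ for odd $k$. By Bayes' formula and Jensen's inequality,

$$P(\sigma_k\ne\sigma_k')=\tfrac12e^{-\|h_k\|^2/2}E\{1/\cosh(\|h_k\|G)\}\ge\tfrac12e^{-\|h_k\|^2}>\tfrac13 .$$

Hoeffding's inequality for the dominant indices in $(x,2x]$ gives $P(\Upsilon<cr_x)\le e^{-cx}$ for $x\ge2m$. Thus $P\{k(\Upsilon)>Cx\}\le e^{-cx}$. For any fixed $C'$ and all small $A$, it follows that

$$\log E\exp\{C'Ak(\Upsilon)\}\le CC'Am+\log2. \tag{C.4}$$

Given two unequal signs, $V_k$ has density proportional to $e^{-\|x\|^2/2}/\cosh(h_k^{\mathrm T}x)$. Recall that $1/\cosh z=Ee^{-\mathsf Sz^2/2}$, where $\mathsf S$ is the exit time of Brownian motion from $[-1,1]$ and $E\mathsf S=1$. Hence $V_k$ is a mixture of centred Gaussian vectors with variance $(1+\mathsf S_k\|h_k\|^2)^{-1}$ along $h$ and variance one in the orthogonal directions. The law of $\mathsf S_k$ is a decreasing tilt of that of $\mathsf S$, so $E\mathsf S_k\le1$.

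Given the signs and the $\mathsf S_k$, the vector $\Delta$ is therefore centred Gaussian. Its variance is $\Upsilon^2$ in directions orthogonal to $h$, and some $\Upsilon_1^2\le\Upsilon^2$ along $h$. Its density is at most $\Upsilon/\Upsilon_1$ times the isotropic Gaussian density with variance $\Upsilon^2$. Convexity of $1/x$ gives $E(\Upsilon^2/\Upsilon_1^2\mid\sigma,\sigma')\le1+\|h\|^2$. We conclude that

$$E(\mathsf p\mid\varepsilon)\le2E_\Upsilon\prod_{i\le n}f_\Upsilon(\varepsilon_i). \tag{C.5}$$

**Step 3: the information bound.** Put $\ell_t=\log f_t$ and $\mathcal M(t)=E\{\ell_t(\varepsilon)-\ell_\varrho(\varepsilon^\varrho)\}$. The heat equation gives $\partial_u\ell_u=\chi_u/u$. Differentiating $\ell_t(\varepsilon+uG)$ and $\ell_u(\varepsilon+uG)$ in $u$ yields

$$\mathcal M(t)=\frac1t\int_0^tE(\zeta_u\zeta_t)(\varepsilon^u)\,du+\int_t^\varrho J(u)\frac{du}u .$$

Lemma A.1(ii) justifies Fubini's theorem without any moment of $F$. It also bounds the first integrand by $C\sqrt{J(u)J(t/2)}$. By (C.1) and (C.2), $n\mathcal M(t)\le CAk(t)$ for $t\le R$.

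Let $\Gamma_u=-\sum_i\{\chi_u(\varepsilon_i)-E\chi_u(\varepsilon)\}$. The same lemma gives $E\Gamma_u^2\le C\min\{Ak(u),n\}$. Using $\Gamma_u\le Ak(u)+\Gamma_u^2/\{Ak(u)\}$, we obtain, simultaneously for all $t\le R$,

$$n\mathcal M(R)+\sum_i(\ell_t-\ell_R)(\varepsilon_i)=n\mathcal M(t)+\int_t^R\Gamma_u\frac{du}u\le CAk(t)+\Xi, \tag{C.6}$$

where

$$\Xi=\int_0^R\frac{\Gamma_u^2}{Ak(u)}\frac{du}u,\qquad E\Xi\le C\int_0^R\min\Big\{1,\frac n{Ak(u)}\Big\}\frac{du}u\le C\log\frac nA .$$

After subtracting the known shift $h_i\sum_{k\text{ even}}w_k$, the response $Y_i^\circ$ equals $\varepsilon_i$ plus an independent $N(0,\varrho^2)$ variable. Mutual information is at most the expected log likelihood ratio against any reference density. Take the product of the correspondingly shifted densities $f_\varrho$. Conditional Jensen's inequality and (C.5) give

$$\mathcal I(\sigma_{\mathcal H};Y^\circ\mid V)\le\log2+n\mathcal M(R)+E\log E_\Upsilon\prod_i\frac{f_\Upsilon(\varepsilon_i)}{f_R(\varepsilon_i)}.$$

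By (C.6) and (C.4), this is at most $CAm+C\log(n/A)$. Fix $A=A_0$ small. Since $m$ is at least a positive power of $n$, the bound is at most $m/16$ for large $n$. This proves (C.3).

The signs are independent, so the sum of their individual informations is also at most $m/8$. If $\pi_k$ is the Bayes error for $\sigma_k$, Pinsker's inequality bounds its information below by $2(1/2-\pi_k)^2$. The average of $\pi_k$ over the $m/2$ dominant indices of $\mathcal H$ is therefore at least $1/2-1/\sqrt8$. After integrating over $\xi$,

$$\text{the average Bayes error over these indices is at least }1/10. \tag{C.7}$$

**Step 4: embedding in model (1).** Let $\mathcal K$ be $\{2,3,\dots\}$, possibly with one index $k_0\in\mathcal H$ removed. Let $\{e_k:k\in\{1\}\cup\mathcal K\}$ be an orthonormal basis of $L^2[0,1]$. All sums below run over $\mathcal K$.

Put $u_k=\sigma_kk^{-a/2}/(4\sqrt N)$ for even $k>m$, and $u_k=0$ otherwise. Define $\tau>0$ by $\tau^2+\sum u_k^2/(1-k^{-a})=1$. It does not depend on $\sigma$ and tends to one. Set

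$$X_i=\tau\xi_ie_1+\sum k^{-a/2}V_{ik}e_k,\qquad\phi=\tau e_1+\sum\frac{u_k}{1-k^{-a}}e_k,\qquad\beta=\phi+\sum_{k>m,\ k\text{ odd}}\sigma_kk^{-b}e_k .$$

Given $\sigma$, the curves are i.i.d. Gaussian with $K=K_0+u\otimes u$, where $u=\tau e_1+\sum u_ke_k$ and $K_0=\sum k^{-a}e_k\otimes e_k$. Direct multiplication gives $K\phi=\phi$. If $N=\infty$, then $K$ does not depend on $\sigma$.

Let $d_2>d_3>\cdots$ list the numbers $k^{-a}$, $k\in\mathcal K$. Interlacing gives $\lambda_j\le d_j$ for $j\ge2$, so $\lambda_1=1$. At $x=(d_j+d_{j+1})/2$,

$$\langle(x-K_0)^{-1}u,u\rangle\ge\tau^2j^a-Cj\log j/N>1 .$$

By the secular equation for a rank-one perturbation, $K$ has one more eigenvalue above $x$ than $K_0$ has. Hence $(d_j+d_{j+1})/2<\lambda_j\le d_j$, which gives the eigenvalue and spacing conditions. For odd $k\in\mathcal K$, $e_k$ is an eigenfunction with index at most $k$. Thus $\beta$ satisfies (C1).

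For the slope, remove no index, take $\theta=0$, and let $Z$ be independent standard normal. Then $Y_i=\tau^2\xi_i+Y_i^\circ$, so the data can be generated from the auxiliary experiment. For dominant $k\in\mathcal H$, the coefficient $\langle\beta,e_k\rangle=\sigma_kk^{a/2}w_k$ has square at least $cm^{a-1}r_m^2$. By (C.7), any estimator gets at least a fraction $1/20$ of these signs wrong with probability at least $1/20$. Its squared error is then at least $cm^ar_m^2$.

For $\theta$, use (C.7) to choose a dominant $k_0\in\mathcal H$ with Bayes error at least $1/10$, and remove it from $\mathcal K$. Set $Z_{i1}=V_{ik_0}$ and $\theta_1=\sigma_{k_0}w_{k_0}$. Let the other coordinates of $Z$ be independent standard normal, with zero coefficients. Since $\xi_i=\langle X_i,e_1\rangle/\tau$, condition (C2) holds with $\eta_{i1}=G_{ik_0}$. Again $Y_i=\tau^2\xi_i+Y_i^\circ$. Every estimator therefore has squared error at least $w_{k_0}^2\ge cr_m^2/m$ with probability at least $1/10$. ∎

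### D Proofs of Corollary 3.3 and Proposition 5.1

*Proof of Corollary 3.3.* As $r\downarrow0$, $I(r)$ increases to the Fisher information of $F$. If the limit is finite, then $J(r)\asymp r^2$, and $m(A)\asymp n^{1/(a+2b)}$ for every $A$ and every $N\ge n$.

If the limit is infinite, the inequality $nJ(r_k)\ge nk^{1-a-2b}I(r_k)$ shows that $m(A)/n^{1/(a+2b)}\to\infty$. The terms of Theorem 3.1 that involve $N$ are $o(1/n)$. This proves (i).

In (ii), $m=m(A)$ satisfies $nr_m^\alpha\asymp m$. Solving this relation for each term of $r_m^2$ gives $m\asymp\max(m_1,m_2)$. The squared rates are $m^ar_m^2$ and $r_m^2/m$, with $r_m\asymp(m/n)^{1/\alpha}$. At fixed $n$, both are positive powers of $m$. Finally, $m_2\lesssim m_1$ is equivalent to $N\gtrsim m_1^{2b-a}$, and setting $N=n$ gives the threshold for $b$. ∎

*Proof of Proposition 5.1.* Let $\nu$ equal zero up to $r$, equal one from $2r$ on, and be linear in between. Split $f=f\nu^2+f(1-\nu^2)$. Fisher information is subadditive over finite measures and decreases under convolution. Hence

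$$I(r)\le4\int\{(\nu\sqrt f)'\}^2+\frac{P(\varepsilon\le2r)}{r^2}\le C\Big(1+r^{\alpha-2}+\int_r^1x^{\alpha-3}dx\Big).$$

For $\alpha<2$, Cauchy–Schwarz gives the matching bound

$$I(r)\ge f_r(0)^2/P(\varepsilon^r\le0)\ge cr^{\alpha-2}.$$

For $\alpha=2$, we have $f_r(x)\asymp x$ on $[r,1/2]$. For a large constant $H$, each interval $[x,Hx]$ in this range therefore contributes at least $c$ to $\int\{(\sqrt{f_r})'\}^2$. Thus $I(r)\ge c\log(1/r)$. In this case (2) gives $m(A)\asymp(n\log n)^{1/(a+2b)}$, which yields the second row of the table.

Finally, Gaussian convolution preserves unimodality and does not increase the number of local extrema [22]. Gamma, Weibull and $F$ densities are unimodal, and their logarithmic derivatives cross each level a bounded number of times. So $e^{-zx}f(x)$ has a bounded number of monotone pieces, uniformly in $z$. The function $e^{-zx}f_r(x)$ is a positive multiple of a translate of its Gaussian convolution. Hence $f_r'/f_r-z$ has boundedly many sign changes, which is (C5). ∎
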